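\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\rE{{\mathrm E}}
\def\rP{{\mathrm P}}
\def\eps{\epsilon}
\def\veps{\varepsilon}
\def\lam{\lambda}
\def\gam{\gamma}
\def\hbeta{\hat{\beta}}
\def\tbeta{\tilde{\beta}}
\def\hS{\hat{S}}
\def\sgn{\mathop{\rm sgn}\nolimits}
\def\done{\hfill$\square$}

\begin{document}

\begin{center}
\textbf{\large A Short Proof of the Idealness of Semi-Penalized Estimators\\ in High Dimensions}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{center}
\textbf{Abstract}
\end{center}
The main theorem of Huang, Ma, Zhang and Zhou (2013) asserts that, under a sparse Riesz condition, all $p$ of their semi-penalized estimators coincide with ideal least squares estimators with high probability. We give an elementary, self-contained proof. It treats the global minimizer directly, with no solution path and no bound on the number of selected variables. The conditions on the design and the penalty, and the probability bound, are unchanged. The original signal strength condition needs a normalization of the predictors, and we show that the theorem is false without one. Our signal strength condition is scale invariant, and it follows from the original one under the usual normalization. A separate brief argument gives the same conclusion for the path-following solution.

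\medskip\noindent
\textit{Some key words.} Concave penalty; Global minimizer; Ideal estimator; Sparse Riesz condition; Variable selection.

\section{Introduction}

Suppose that a response vector $y\in\mathbb{R}^n$ follows the linear model
\begin{equation}
\label{model}
y=\sum_{j=1}^p x_j\beta_j+\veps,\qquad \veps\sim N(0,\sigma^2I_n),
\end{equation}
with fixed nonzero predictors $x_1,\ldots,x_p$. The support $S=\{j:\beta_j\neq0\}$ has size $s\ge1$, and the case of interest is $p>n$. Huang, Ma, Zhang and Zhou (2013) estimate each $\beta_j$ by penalizing every coefficient except the $j$th. Their procedure, SPIDR, uses these estimates for false discovery rate control and confidence intervals. It rests on their Theorem 2, by which each estimate equals, with high probability, the least squares estimate that one would use if the rest of the support were known.

Huang et al.\ (2013) outline a proof that adapts the analysis of the minimax concave penalty (MCP) in Zhang (2010). That analysis constructs a continuous path of critical points, bounds the number of false positives along it, and then uses convexity on sparse subspaces. Its conclusion concerns the point reached by the path. The SPIDR estimator is defined as a global minimizer, and Zhang (2010) notes that the two can differ.

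The closest work on global minimizers is Zhang and Zhang (2012). From a null consistency condition and a restricted invertibility factor they derive error bounds, show that the global solution is sparse, and then compare sparse local solutions. Kim and Kwon (2012) give conditions under which the oracle estimator is the unique local minimizer. Fan, Xue and Zou (2014) treat the local linear approximation algorithm, Loh and Wainwright (2017) use restricted strong convexity with an $\ell_1$ constraint, and Feng and Zhang (2019) study local solutions under a restricted eigenvalue condition. The hypotheses of these results differ from those of the theorem considered here.

Our proof bounds a single inner product from above and from below. The two bounds are incompatible unless the minimizer is the ideal estimator. We use no outside result beyond standard facts about Gaussian variables and matrices, but several ideas are borrowed. The joint use of the objective value and the gradient follows Zhang and Zhang (2012). The passage from a concave penalty to an $\ell_0$ penalty in Lemma \ref{round} is a device of She (2016); see also Zheng, Fan and Lv (2014). The subsampling in Lemma \ref{extend} is a form of Maurey's empirical method, and related averaging arguments appear in Koiran and Zouzias (2011) and Oliveira (2016). We test the gradient against the large coordinates of the error as in Ye and Zhang (2010), and replace the small coordinates by a sparse vector as in Cai and Zhang (2014).

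Section \ref{method} defines the estimators. Section \ref{theory} states the results and compares them with the original statement, and Section \ref{disc} contains closing remarks. All proofs are in the Appendix.

\section{Method}
\label{method}

For $A\subseteq\{1,\ldots,p\}$, write $X_A=(x_k:k\in A)$, let $P_A$ be the projection onto its column space, and put $Q_A=I_n-P_A$ and $Q_j=Q_{\{j\}}$. The $j$th semi-penalized criterion is
\begin{equation}
\label{crit}
L_j(\beta;\lam)=\frac1{2n}\|y-X\beta\|^2+\sum_{k\ne j}\rho(\beta_k;\lam),\qquad
\rho(t;\lam)=\int_0^{|t|}(\lam-x/\gam)_+\,dx .
\end{equation}
Let $(\hbeta_j(\lam),\hbeta_{-j}(\lam))$ be any global minimizer of $L_j$, and let $\hS_j(\lam)$ be the support of $\hbeta_{-j}(\lam)$.

Put $S_j=S\setminus\{j\}$. The \textit{ideal} estimator $(\tbeta_j,\tbeta_{-j})$ is the least squares fit of $y$ on the predictors in $S\cup\{j\}$, with all other coefficients set to zero. In both fits the $j$th coefficient is determined by the others through the same normal equation, $x_j'(y-X\beta)=0$. Hence $\hbeta_{-j}(\lam)=\tbeta_{-j}$ implies $\hbeta_j(\lam)=\tbeta_j$.

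\section{Theoretical properties}
\label{theory}

\subsection{Idealness property}

We use the sparse Riesz condition (SRC, Zhang and Huang (2008)) in the form assumed by Huang et al.\ (2013). There are constants $0<c_*\le c^*<\infty$ and an integer $d^*\ge s(c^*/c_*+1/2)$ such that
\begin{equation}
\label{src}
c_*\|u\|^2\le\|Q_jX_Au\|^2/n\le c^*\|u\|^2
\end{equation}
for all $j$, all $A$ with $j\notin A$ and $|A\cup S_j|\le d^*$, and all $u$. Let $\beta_*=\min_{k\in S}|\beta_k|$, and let $w^o$ be the largest diagonal entry of the matrices $(X_{S_j}'Q_jX_{S_j}/n)^{-1}$, $1\le j\le p$.

\begin{theorem}
\label{main}
In model (\ref{model}), let $p\ge2$ and $0<\eps<1/3$, and suppose that
\begin{itemize}
\item[(a)] the SRC (\ref{src}) holds and $\gam\ge c_*^{-1}\sqrt{4+c_*/c^*}$.
\end{itemize}
Then there is an event of probability at least $1-3\eps$ on which
\[
\hS_j(\lam)=S_j\quad\mbox{and}\quad\hbeta_j(\lam)=\tbeta_j,\qquad 1\le j\le p,
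\]
for every choice of the global minimizers and every $\lam$ satisfying
\begin{itemize}
\item[(b)] $\beta_*\ge2\gam\lam+\sigma\sqrt{(2/n)w^o\log(ps/\eps)}$;
\item[(c)] $\lam\ge\sigma\sqrt{4\log(p/\eps)}\,\max_k\|x_k\|/n$.
\end{itemize}
\end{theorem}

The event does not depend on $\lam$, so the theorem also covers any data-driven $\hat\lam$ that satisfies (b) and (c).

The proof runs as follows. Up to a noise term, a minimizer can improve on the ideal estimator only by shrinking some true coefficient below $\gam\lam$. The penalty saved in this way limits the capped $\ell_1$ norm of the null coefficients. By the SRC, null coefficients of that size cannot compensate for the shrinkage, and the stationarity equations then fail.

\subsection{Scale of the predictors}

Theorem 2 of Huang et al.\ (2013) has the same conditions (a) and (c) and the same bound $3\eps$. In place of (b) it assumes
\begin{equation}
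\label{oldb}
\beta_*\ge2\sqrt{c^*}\,\gam\lam+\sigma\sqrt{(2/n)w^o\log(ps/\eps)},
\end{equation}
which implies (b) whenever $c^*\ge1$. The factor $\sqrt{c^*}$ appears in Theorem 1 of Zhang (2010), where $\|x_k\|^2=n$. The projections $Q_j$ shorten the predictors, but this normalization still forces $c^*\ge1$.

\begin{proposition}
\label{scale}
If $p>n$ and the SRC holds, then $c^*\ge\max_k\|x_k\|^2/n$.
\end{proposition}

Thus Theorem \ref{main} contains the original theorem for standardized predictors, and more generally as soon as one predictor has $\|x_k\|^2\ge n$.

The original statement does not mention a normalization, but it needs one. Let the predictors be the $p=n+1$ vertices of a regular simplex centered at the origin, with $\|x_k\|^2=n/5$, and let $S=\{1\}$. For a fixed large $n$, the SRC holds with $d^*=2$, $c_*=1/6$ and $c^*=2/9$. Fix $\gam$ as in (a), take equality in (\ref{oldb}), and let $\lam\to\infty$. Suppose that $\hS_2=\{1\}$ and $\hbeta_2=\tbeta_2$. Since $x_1'x_2\ne0$, the normal equation for $\beta_2$ shows that the coefficient of $x_1$ also takes its least squares value. Stationarity then requires this value to be at least $\gam\lam$ in magnitude. But its magnitude is $\sqrt{8/9}\,\gam\lam+O_P(1)$, so the conclusion fails with probability tending to one.

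Condition (b) avoids this problem. Like (a), (c) and the criterion itself, it is invariant under the change of units $(X,\beta,\lam,\gam)\mapsto(aX,\beta/a,a\lam,\gam/a^2)$.

\subsection{The path solution}

The next result is not needed for Theorem \ref{main}. We include it because it covers the estimator to which the argument of Zhang (2010) applies.

\begin{theorem}
\label{path}
Assume (a), (b) and (c). On the event of Theorem \ref{main}, take any $j$ and any continuous path of penalty levels and corresponding critical points of $L_j$ that starts with $\beta_{-j}=0$ at a level at least $\lam$. When the path first reaches level $\lam$, it is at the ideal estimator.
\end{theorem}

\section{Discussion}
\label{disc}

The arguments of Zhang (2010) and Zhang and Zhang (2012) first prove that the estimator is sparse, so that the criterion is convex on a subspace containing it and the oracle estimator. The proof of Theorem \ref{main} omits that stage, because it applies the SRC only to auxiliary vectors that are sparse by construction. It uses the lower bound on $\gam$ only through $\gam c_*\ge2$.

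The convex case, Theorem 1 of Huang et al.\ (2013), needs less. Read $\log p$ as $\log(p/\eps)$ in its condition on $\lam$. The one-dimensional Gaussian bounds in Lemma \ref{event} then make the ideal estimator a critical point, and hence the unique minimizer.

We have not optimized the factor $2$ in (b). For $p>n$, condition (\ref{oldb}) can be weaker than (b) only if every predictor is shorter than $\sqrt n$. Our counterexample has $c^*<1/4$, and we do not determine whether (\ref{oldb}) suffices for such designs when $1/4\le c^*<1$.

\section{Appendix}

\noindent\textbf{A change of variables.}
Fix $j$ and $\lam$. Let $T=S_j$ and $J=\{1,\ldots,p\}\setminus(S\cup\{j\})$. Define
\[
Z=(z_k)_{k\ne j}=\sqrt{\gam/n}\,Q_jX_{-j},\qquad
r=\frac{Q_{S\cup\{j\}}\veps}{\lam\sqrt{n\gam}},\qquad
b^o=\frac{\tbeta_{-j}}{\gam\lam}.
\]
Minimize (\ref{crit}) over its $j$th argument, write the other arguments as $\gam\lam b$, and divide by $\gam\lam^2$. The result is
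\[
F(b)=\tfrac12\|r-Z(b-b^o)\|^2+\sum_{k\ne j}\rho(b_k),\qquad
\rho(t)=\int_0^{|t|}(1-x)_+dx=\tfrac12-\tfrac12(1-|t|)_+^2 .
\]
Here $b^o_J=0$ and $Z_T'r=0$. The infimum of $F$ is attained: for each choice of the coordinates that are charged the full penalty $1/2$, eliminating them by least squares leaves a continuous function on a cube.

Put $c=\gam c_*$, $C=\gam c^*$, $M=\gam\max_k\|x_k\|^2/n$ and $m=d^*-s$. By (a),
\begin{equation}
\label{const}
1\le C/c\le m/s+1/2,\qquad m\ge s/2,\qquad M\ge\|z_k\|^2\ge c\ge2,
\end{equation}
and
\begin{equation}
\label{src2}
c\|u\|^2\le\|Zu\|^2\le C\|u\|^2\quad\mbox{if $u_J$ has at most $m$ nonzero entries.}
\end{equation}
For $B\subseteq J$, let $\Pi_B$ be the projection onto the span of $\{z_k:k\in T\cup B\}$.

\begin{lemma}
\label{event}
With probability at least $1-3\eps$, for all $j$ and all $\lam$ satisfying (b) and (c),
\[
|b^o_k|\ge2\quad(k\in T),\qquad
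M\|\Pi_Br\|^2\le\min\{|B|,\ \tfrac9{16}|B|+\tfrac12\}\quad(B\subseteq J).
\]
In particular, $|z_k'r|\le1$ for $k\in J$.
\end{lemma}

\noindent\textbf{Proof.}
For $k\in S_j$, the error $\tbeta_{-j,k}-\beta_k$ is centered normal with variance at most $\sigma^2w^o/n$. There are at most $ps$ such errors, and $\rP(\chi_1^2>x)\le e^{-x/2}$. So, except with probability $\eps$, all are bounded in magnitude by the last term in (b). This gives the first claim.

Let $L=\log(p/\eps)$ and $\ell=|B|$. By (c),
\[
4LM\|\Pi_Br\|^2\le\|(P_{S\cup\{j\}\cup B}-P_{S\cup\{j\}})\veps\|^2/\sigma^2 .
\]
The right side is free of $\lam$ and is chi-squared with at most $\ell$ degrees of freedom. For $\ell=1$ we use $\rP(\chi_1^2>4L)\le(\eps/p)^2$. For $\ell\ge2$, Markov's inequality and $\rE\exp(6\chi^2_\ell/13)=13^{\ell/2}$ give
\[
\rP\{\chi^2_\ell>(9\ell/4+2)L\}\le13^{\ell/2}e^{-(27\ell+24)L/26}\le13^{\ell/2}(\eps/p)^{\ell+1}.
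\]
There are at most $p^{\ell+1}/\ell!$ pairs $(j,B)$ with $|B|=\ell$. As $\sqrt{13}\,\eps<1.21$, the total failure probability is at most $\eps+\eps^2+\eps(e^{1.21}-2.21)<3\eps$. \done

\medskip
From now on we work on this event. Let $H_\mu(t)=\int_0^{|t|}(\mu-Mx)_+dx$.

\begin{lemma}
\label{round}
For $(\mu,\nu)=(1,0)$ and for $(\mu,\nu)=(3/4,1/2)$, every vector $h$ satisfies
\[
r'Zh-\tfrac12\|Zh\|^2-\sum_{k\in J}H_\mu(h_k)\le\nu/4 .
\]
\end{lemma}

\noindent\textbf{Proof.}
For $k\in J$, the left side is convex in $h_k$ on $[0,\mu/M]$ and on $[-\mu/M,0]$, because $\|z_k\|^2\le M$. Moving one coordinate at a time to an endpoint, we may assume that each $h_k$, $k\in J$, is zero or at least $\mu/M$ in magnitude. Let $B$ be the support of $h_J$. The left side is then at most $\|\Pi_Br\|^2/2-\mu^2|B|/(2M)$, which is at most $\nu/(2M)\le\nu/4$ by Lemma \ref{event}. \done

\medskip
The last lemma extends (\ref{src2}) from $m$ to $N=\max(m,2s)$ null coordinates. Let $W$ be the symmetric matrix with
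\[
u'Wu=\|Zu\|^2-c\|u_T\|^2-(c/2)\|u_J\|^2 .
\]

\begin{lemma}
\label{extend}
If $u_J$ has at most $N$ nonzero entries, then $u'Wu\ge0$. If also $u_T=0$, then $u'Wu\le7cN\|u\|^2/(4s)$.
\end{lemma}

\noindent\textbf{Proof.}
Let $B$ be the support of $u_J$ and $\ell=|B|$. For $\ell\le m$ the first claim follows from (\ref{src2}). Otherwise $m<\ell\le2s$. Put $\theta=\ell/m-1$, draw a uniform $m$-subset $R$ of $B$, and set $\delta_k=\{(\ell/m)1(k\in R)-1\}u_k$ for $k\in J$. For distinct $k,l\in B$,
\begin{equation}
\label{moments}
\rE\delta_k=0,\qquad\rE\delta_k^2=\theta u_k^2,\qquad\rE\delta_k\delta_l=-\theta u_ku_l/(\ell-1).
\end{equation}
Choose $\delta_T$, linear in $\delta_J$, so that $Z\delta=\sum_{k\in B}\delta_ka_k$, where $a_k=\sqrt{\gam/n}\,Q_{S\cup\{j\}}x_k$ is the residual of $z_k$ on $Z_T$. For any $i\in S$ we have $|S_i\cup\{k,l\}|=s+1\le d^*$. So (\ref{src}) for the index $i$, together with $Q_{S\cup\{j\}}=Q_{S\cup\{j\}}Q_i$, gives $\|u_ka_k-u_la_l\|^2\le C(u_k^2+u_l^2)$. By (\ref{moments}),
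\[
\rE\|Z\delta\|^2=\frac{\theta}{\ell-1}\sum_{k,l\in B,\ k<l}\|u_ka_k-u_la_l\|^2\le\theta C\|u_J\|^2 .
\]
Since $\rE\delta=0$ and (\ref{src2}) applies to $u+\delta$,
\[
c\|u\|^2+c\theta\|u_J\|^2\le c\,\rE\|u+\delta\|^2\le\rE\|Z(u+\delta)\|^2\le\|Zu\|^2+\theta C\|u_J\|^2 .
\]
The first claim follows, because (\ref{const}) gives
\[
\theta\Big(\frac Cc-1\Big)\le\Big(\frac{2s}m-1\Big)\Big(\frac ms-\frac12\Big)=\frac52-\frac sm-\frac ms\le\frac12 .
\]

Now let $u_T=0$. Then $\|Zu\|^2\le(CN/m)\|u\|^2$. This follows from (\ref{src2}) directly if $\ell\le m$, and otherwise by Jensen's inequality applied to $Zu=\rE\{(\ell/m)Z_Ru_R\}$. Finally,
\[
\frac{CN}m-\frac c2\le cN\Big(\frac1s+\frac1{2m}-\frac1{2N}\Big)\le\frac{7cN}{4s},
\]
since either $N=m$, or $N=2s$ and $m\ge s/2$. \done

\medskip\noindent
\textbf{Proof of Theorem \ref{main}.}
Let $b$ minimize $F$ and put $h=b-b^o$. The support of $b^o$ is $S_j$ by Lemma \ref{event}, so it suffices to show that $h=0$. Let $\omega_k=(1-|b_k|)_+$ and $D=\{k\in T:\omega_k>0\}$. For both pairs $(\mu,\nu)$, the inequality $F(b)\le F(b^o)$ and Lemma \ref{round} give
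\begin{equation}
\label{basic}
\sum_{k\in J}\{\rho(h_k)-H_\mu(h_k)\}\le\frac12\sum_{k\in D}\omega_k^2+\frac\nu4 .
\end{equation}
If $D$ is empty, take $(\mu,\nu)=(1,0)$. Since $\rho(t)>H_1(t)$ for $t\ne0$, we get $h_J=0$. Then $0\ge F(b)-F(b^o)=\|Zh\|^2/2$, and $h=0$ by (\ref{src2}). We now suppose that $D$ is nonempty and derive a contradiction. Note that $|h_k|\ge2-|b_k|=1+\omega_k$ for $k\in D$, so $h_T\neq0$.

\smallskip
\textit{Step 1: the size of $h_J$.} Take $(\mu,\nu)=(3/4,1/2)$. The function $\rho-H_{3/4}$ is nondecreasing on $[0,\infty)$ and has slope at least $1/4$ on $[0,3/4]$. Its value at $3/4$ is at least $15/32-9/64>5/16$. It is therefore at least $\frac14\min(|t|,5/4)$, and (\ref{basic}) yields
\[
\Lambda:=\sum_{k\in J}\min(|h_k|,5/4)\le\sum_{k\in D}(2\omega_k^2+\tfrac12).
\]
For $0\le\omega\le1$ we have $\frac58(1+\omega)^2-(2\omega^2+\frac12)=(1-\omega)(1+11\omega)/8\ge0$. So each term on the right is at most $\frac58h_k^2$, and also at most $\frac52$. Hence
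\begin{equation}
\label{budget}
\Lambda\le\tfrac52s,\qquad\Lambda^2\le\tfrac{25}{16}s\|h_T\|^2 .
\end{equation}

\textit{Step 2: a lower bound from the SRC.} Let $\tau=\Lambda/N\le5/4$ and $B=\{k\in J:|h_k|>\tau\}$. Let $u$ equal $h$ on $T\cup B$ and zero elsewhere. Then $\|h-u\|_\infty\le\tau$, and
\[
\|h-u\|_1=\sum_{k\in J}\min(|h_k|,\tau)-|B|\tau\le(N-|B|)\tau .
\]
Among vectors supported on $J\setminus B$ that obey these two bounds, a linear function is minimized by placing $\pm\tau$ on at most $N-|B|$ coordinates. So some vector $v$ of this form has $u'W(h-u)\ge u'Wv$, and $\|v\|^2\le N\tau^2=\Lambda^2/N$. Lemma \ref{extend} applies to $u+v/2$ and to $v$. With (\ref{budget}), it gives
\begin{equation}
\label{lower}
u'Wh\ge(u+v/2)'W(u+v/2)-\tfrac14v'Wv\ge-\frac{7c\Lambda^2}{16s}\ge-\frac{175}{256}\,c\|h_T\|^2 .
\end{equation}

\textit{Step 3: an upper bound from stationarity.} Since $b$ minimizes $F$,
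\[
z_k'(r-Zh)=\omega_k\sgn(b_k)\ \mbox{ if }b_k\ne0,\qquad|z_k'(r-Zh)|\le\omega_k\ \mbox{ if }b_k=0 .
\]
For $k\in T$ we have $z_k'r=0$, so $|z_k'Zh|\le\omega_k\le|h_k|/2$. For $k\in B$ we have $b_k=h_k\neq0$ and $|z_k'r|\le1$, so $h_kz_k'Zh\le(1-\omega_k)|h_k|\le h_k^2$. Since $c\ge2$,
\[
u'Wh\le(\tfrac12-c)\|h_T\|^2+(1-c/2)\|h_B\|^2\le-\tfrac34\,c\|h_T\|^2 .
\]
This contradicts (\ref{lower}), as $175/256<3/4$ and $h_T\ne0$. \done

\medskip\noindent
\textbf{Proof of Proposition \ref{scale}.}
Write $d=d^*$, so that $d\ge s+1\ge2$ and $d\ge c^*/c_*$. Also $d<p$, because $Q_jX_{-j}$ has rank at most $n-1<p-1$. Given $k$, choose $A\supseteq S\cup\{k\}$ of size $d+1$. The matrix $\Sigma=X_A'X_A/n$ is invertible by (\ref{src}). Deleting row and column $i$ from $\Sigma^{-1}$ leaves the inverse of $X_{A\setminus\{i\}}'Q_iX_{A\setminus\{i\}}/n$. Hence $q(v)=v'\Sigma^{-1}v$ lies between $\|v\|^2/c^*$ and $\|v\|^2/c_*$ whenever $v$ has a zero entry.

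Write $\Sigma e_k/\Sigma_{kk}=e_k+w$, where $e_k$ is the $k$th unit vector and $w_k=0$. Draw $i$ uniformly from $A\setminus\{k\}$ and put $\tilde w=\{d/(d-1)\}(w-w_ie_i)$. Then $\rE\tilde w=w$ and $\rE\|\tilde w-w\|^2=\|w\|^2/(d-1)$. Both $e_k+\tilde w$ and $\tilde w-w$ have a zero entry, so
\[
\frac1{\Sigma_{kk}}=q(e_k+w)=\rE q(e_k+\tilde w)-\rE q(\tilde w-w)
\ge\frac1{c^*}+\frac{\|w\|^2}{d-1}\Big(\frac d{c^*}-\frac1{c_*}\Big)\ge\frac1{c^*}.
\]
Since $\Sigma_{kk}=\|x_k\|^2/n$, this is the claim. \done

\medskip\noindent
\textbf{Proof of Theorem \ref{path}.}
We use the continuity argument of Zhang and Huang (2008) and Zhang (2010), with a shorter count of the false positives. With $h=b-b^o$, a point $b$ is critical at level $t\lam$ if
\[
z_k'(r-Zh)=\xi_k(t-|b_k|)_+\quad(k\neq j),
\]
where $|\xi_k|\le1$, and $\xi_k=\sgn(b_k)$ when $b_k\ne0$. Call $k\in J$ \textit{tight} if $|\xi_k|=1$, and call $b$ \textit{sparse} if $b_J$ has at most $m$ nonzero entries. Let $b$ be sparse and critical.

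If $1\le t\le2$, then $b^o$ is also critical by Lemma \ref{event}. The criterion is strictly convex in the coordinates $T\cup{\rm supp}(b)$, since $c>1$. Thus $b=b^o$, and no index is tight if $t>1$.

If $t>2$, then fewer than $m$ indices are tight. Otherwise, take a set $B$ of $m$ tight indices containing the support of $b_J$, and put $A=T\cup B$ and $g=Z_A'Z_Ah_A-ch_A$. By (\ref{src2}), $\|g\|^2\le(C-c)g'h_A$. For $k\in B$ we have $\xi_kg_k\le1-(t-|h_k|)_+-c|h_k|\le-t/2$, and so $g_kh_k\le0$. For $k\in T$ we have $g_kh_k\le t|h_k|-ch_k^2\le t^2/(4c)$. Therefore $mt^2/4\le(C-c)st^2/(4c)$, contrary to (\ref{const}).

A coordinate in $J$ that is not tight stays zero at nearby points of the path. So the set of times at which the path is sparse is open as long as $t>1$. It is also closed, and it contains the starting time. The path is thus sparse when it first reaches $t=1$, and there $b=b^o$. \done

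\begin{center}
{\sc References}
\end{center}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Cai, T. T. and Zhang, A. (2014). Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. \textit{IEEE Trans. Inform. Theory} \textbf{60}, 122--132.
\item Fan, J., Xue, L. and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. \textit{Ann. Statist.} \textbf{42}, 819--849.
\item Feng, L. and Zhang, C.-H. (2019). Sorted concave penalized regression. \textit{Ann. Statist.} \textbf{47}, 3069--3098.
\item Huang, J., Ma, S., Zhang, C.-H. and Zhou, Y. (2013). Semi-penalized inference with direct false discovery rate control in high-dimensions. arXiv:1311.7455.
\item Kim, Y. and Kwon, S. (2012). Global optimality of nonconvex penalized estimators. \textit{Biometrika} \textbf{99}, 315--325.
\item Koiran, P. and Zouzias, A. (2011). On the certification of the restricted isometry property. arXiv:1103.4984.
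\item Loh, P.-L. and Wainwright, M. J. (2017). Support recovery without incoherence: a case for nonconvex regularization. \textit{Ann. Statist.} \textbf{45}, 2455--2482.
\item Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. \textit{Probab. Theory Related Fields} \textbf{166}, 1175--1194.
\item She, Y. (2016). On the finite-sample analysis of $\Theta$-estimators. \textit{Electron. J. Stat.} \textbf{10}, 1874--1895.
\item Ye, F. and Zhang, C.-H. (2010). Rate minimaxity of the Lasso and Dantzig selector for the $\ell_q$ loss in $\ell_r$ balls. \textit{J. Mach. Learn. Res.} \textbf{11}, 3519--3540.
\item Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. \textit{Ann. Statist.} \textbf{38}, 894--942.
\item Zhang, C.-H. and Huang, J. (2008). The sparsity and bias of the Lasso selection in high-dimensional linear regression. \textit{Ann. Statist.} \textbf{36}, 1567--1594.
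\item Zhang, C.-H. and Zhang, T. (2012). A general theory of concave regularization for high-dimensional sparse estimation problems. \textit{Statist. Sci.} \textbf{27}, 576--593.
\item Zheng, Z., Fan, Y. and Lv, J. (2014). High dimensional thresholded regression and shrinkage effect. \textit{J. R. Stat. Soc. Ser. B} \textbf{76}, 627--649.
\end{list}}

\end{document}
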